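\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newenvironment{keyword}{\par{\noindent\bf Keywords:}}{}

\begin{document}

\title{Robust recoverable selection by two exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the robust recoverable selection problem, $p$ out of $n$ items are chosen, and up to $k$ of them may be replaced once the second-stage costs are known. Kasperski and Zieli{\'n}ski proved that the problem with interval costs can be solved in $O((p-k+1)n^2)$ time. This paper gives an elementary proof of their theorem. Two exchanges of single items leave only $p-k+1$ candidates for the set of removed items, and as many for the set of added items. Trying all pairs of candidates takes $O((p-k+1)^2n)$ time. As supplements, we reduce the running time to $O(n\log n)$ and give a short deterministic proof of the logarithmic approximation bound of the same authors for the two-stage model.
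\end{abstract}

\begin{keyword}
robust optimization; recoverable robustness; selection problem; exchange argument
\end{keyword}

\section{Introduction}
\label{sintro}

An instance of \textsc{Selection} consists of a set $E=\{e_1,\dots,e_n\}$ of items with costs and a number $p\in\{1,\dots,n\}$. The task is to find $p$ items whose total cost is as small as possible. This takes linear time, since for any $r$ the first $r$ elements of a linearly ordered $n$-element set can be found in $O(n)$ time~\cite{BFPRT73}. Apart from sorting and heaps in a supplementary result, no other outside fact is used in this paper.

Kasperski and Zieli{\'n}ski~\cite{KZ17} studied two versions of \textsc{Selection} in which decisions are made in two stages and the costs of the second stage are uncertain. In the \emph{recoverable} version, which follows the concept of~\cite{LLMS09}, we choose $p$ items at once and may later replace at most $k$ of them. In the \emph{two-stage} version we buy some items at once and the missing ones later. The main theorem of~\cite{KZ17} states that the recoverable version with interval costs is solvable in $O((p-k+1)n^2)$ time. Its proof shows that an integer program is totally unimodular, turns a Lagrangian relaxation into a minimum cost flow problem, and classifies the negative cycles which appear in the residual network as the multiplier grows.

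Several other approaches are known. The closest work is that of Lachmann, Lendl and Woeginger~\cite{LLW21}, who gave a greedy algorithm and then reached the optimal running time $O(n)$ by a structural analysis combined with prune and search. The problem has also been studied for bases of arbitrary matroids. B{\"u}sing~\cite{B11} gave an algorithm exponential in~$k$, and Hradovich, Kasperski and Zieli{\'n}ski~\cite{HKZ17} gave a polynomial one based on iterative relaxation. Lendl, Peis and Timmermans~\cite{LPT22} found a reduction to weighted matroid intersection and a primal-dual algorithm. Iwamasa and Takazawa~\cite{IT22} extended these results to valuated matroids.

\paragraph{Our results}

Section~\ref{secrec} proves the main theorem of~\cite{KZ17} for all $p$ and $k$, with the bound $O((p-k+1)^2n)$. The complete proof consists of Lemma~\ref{lexch} and Theorem~\ref{tmain}. A greedy or primal-dual method has to show that its intermediate solutions are optimal, and the reduction to matroid intersection leaves this work to a general algorithm. We avoid that step. We only record two \emph{necessary} conditions for optimality, and they leave so few candidates that all of them can be tried. Exchange arguments are standard, and related structural observations may occur in~\cite{LLW21}, whose full text we have not consulted. Our contribution is the short proof; the algorithm of~\cite{LLW21} remains the fastest.

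The remaining results are not needed for the main theorem. At the end of Section~\ref{secrec} we replace the enumeration by one instance of \textsc{Selection}, built in $O(n\log n)$ time. Section~\ref{sec2st} treats the other algorithm of~\cite{KZ17} with a long analysis, a randomized $O(\log K+\log n)$-approximation for the two-stage version with $K$ scenarios. We obtain this ratio deterministically and without linear programming.

\section{Problems formulation}
\label{pform}

Each item $e$ has a first-stage cost $C_e\geq 0$ and a second-stage cost $c^S_e\geq 0$, which depends on a scenario $S\in\mathcal{U}$. The scenario set $\mathcal{U}$ is either a product of intervals $\mathcal{U}^I=\prod_{e\in E}[\underline{c}_e,\overline{c}_e]$ or an explicit list $\mathcal{U}^D$ of $K$ scenarios. For a vector $w$ and $X\subseteq E$ we write $w(X)=\sum_{e\in X}w_e$. Given a recovery parameter $k\in\{0,\dots,p\}$, the two problems are
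\begin{align*}
\textsc{Two-Stage Selection}:\quad & opt_1=\min_{|X|\leq p}\Big(C(X)+\max_{S\in\mathcal{U}}\ \min_{Y\subseteq E\setminus X,\ |Y|=p-|X|}c^S(Y)\Big),\\
\textsc{Recoverable Selection}:\quad & opt_2=\min_{|X|=p}\Big(C(X)+\max_{S\in\mathcal{U}}\ \min_{|Y|=p,\ |Y\setminus X|\leq k}c^S(Y)\Big),
\end{align*}
where $X$ and $Y$ range over subsets of $E$.

\section{Robust recoverable selection}
\label{secrec}

Throughout this section the scenario set is $\mathcal{U}^I$. Put $a_e=C_e$, $b_e=\overline{c}_e$ and $q=p-k$. Raising a cost cannot make a recovery cheaper, so $b$ is a worst scenario for every $X$. Thus, as in~\cite{KZ17}, \textsc{Recoverable Selection} is the problem
\begin{equation}
\label{epair}
\min\{a(X)+b(Y):\ |X|=|Y|=p,\ |X\cap Y|\geq q\}.
\end{equation}

The \emph{$a$-order} lists the items by nondecreasing $a_e$, and the \emph{$b$-order} lists them by nondecreasing $b_e$. In both, ties go to the smaller index. Let $A_i$ be the set of the first $i$ items in the $a$-order, and $B_j$ the set of the first $j$ items in the $b$-order. For $i,j\in\{k,\dots,p\}$ define
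\begin{itemize}
\item $U_i$ as the set of the $k$ items of $A_i$ which come last in the $b$-order,
\item $V_j$ as the set of the $k$ items of $B_j$ which come last in the $a$-order.
\end{itemize}

\begin{lem}
\label{lexch}
If $|A_p\cap B_p|<q$, then~(\ref{epair}) has an optimal solution $(X,Y)$ such that $X\setminus Y=U_i$ and $Y\setminus X=V_j$ for some $i,j\in\{k,\dots,p\}$.
\end{lem}
\begin{proof}
Among the optimal solutions choose one with the smallest index sum $\sum_{e_l\in X}l+\sum_{e_l\in Y}l$. Then no feasible exchange replaces an item of $X$ by an item earlier in the $a$-order, or an item of $Y$ by an item earlier in the $b$-order.

If $|X\cap Y|>q$, then every single exchange is feasible, so $X=A_p$ and $Y=B_p$, contrary to the assumption. Hence $|X\cap Y|=q$, and $U=X\setminus Y$ has exactly $k$ items. Let $i\geq 0$ be the largest index with $A_i\subseteq X$, and let $u\in U$.
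\begin{enumerate}
\item[(i)] In $X$ we can replace $u$ by any item outside $X$, since the intersection loses nothing. So all items preceding $u$ in the $a$-order lie in $X$, that is, $u\in A_i$.
\item[(ii)] In $Y$ we can replace any item by $u$, since the intersection gains $u$ and loses at most one item. So $u$ comes after all items of $Y$ in the $b$-order.
\end{enumerate}
By~(i) we have $U\subseteq A_i\subseteq X$, whence $k\leq i\leq p$ and $A_i\setminus U\subseteq Y$. Now~(ii) gives $U=U_i$. Interchanging $(X,a)$ with $(Y,b)$ gives $Y\setminus X=V_j$ for some $j\in\{k,\dots,p\}$.
\end{proof}

Once $X\setminus Y$ and $Y\setminus X$ are fixed, choosing $X\cap Y$ is an ordinary \textsc{Selection} problem. This leads to Algorithm~\ref{alg1}.

\begin{algorithm}[h]
\caption{\textsc{Recoverable Selection} with interval costs.}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{if} $|A_p\cap B_p|\geq q$ \textbf{then return} $(A_p,B_p)$\label{s1}
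\FORALL{$i,j\in\{k,\dots,p\}$}
\STATE $Z_{ij}:=$ a set of $q$ items of $E\setminus(U_i\cup V_j)$ with the smallest values of $a_e+b_e$
\ENDFOR
\STATE \textbf{return} the cheapest of the pairs $(U_i\cup Z_{ij},\,V_j\cup Z_{ij})$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{tmain}
Algorithm~\ref{alg1} solves \textsc{Recoverable Selection} with scenario set $\mathcal{U}^I$ in $O((p-k+1)^2n)$ time, and hence in $O((p-k+1)n^2)$ time.
\end{thm}
\begin{proof}
The pair $(A_p,B_p)$ is optimal when the intersection constraint is dropped, so step~\ref{s1} is correct. Let $|A_p\cap B_p|<q$. Then $n\geq|A_p\cup B_p|>2p-q=2k+q$, so every $Z_{ij}$ exists. Each pair $(U_i\cup Z_{ij},V_j\cup Z_{ij})$ is feasible, whether or not $U_i$ meets $V_j$, and it costs $a(U_i)+b(V_j)+(a+b)(Z_{ij})$. For $X,Y,i,j$ as in Lemma~\ref{lexch}, the set $X\cap Y$ consists of $q$ items outside $U_i\cup V_j$. Hence $(a+b)(Z_{ij})\leq(a+b)(X\cap Y)$, and the pair with these indices is optimal.

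There are $(p-k+1)^2$ pairs $(i,j)$. Each needs five $O(n)$-time selections, which produce $A_i$, $B_j$, $U_i$, $V_j$ and $Z_{ij}$.
\end{proof}

This completes the proof of the main theorem. For an illustration take the instance in Table~\ref{tex}. Here $U_i=\{e_i\}$ and $V_j=\{e_6\}$ for $i,j\in\{1,2,3\}$. The candidates for $i=1,2,3$ cost $23$, $20$ and $21$, and the best one is $X=\{e_1,e_2,e_5\}$, $Y=\{e_1,e_5,e_6\}$.

\begin{table}[h]
\centering
\caption{An instance with $n=6$, $p=3$ and $k=1$.}\label{tex}
\begin{tabular}{c|cccccc}
 & $e_1$ & $e_2$ & $e_3$ & $e_4$ & $e_5$ & $e_6$\\ \hline
$a_e$ & 1 & 2 & 3 & 6 & 8 & 9\\
$b_e$ & 6 & 9 & 10 & 5 & 2 & 1
\end{tabular}
\end{table}

The same two exchanges also give a faster algorithm. Assume again that $|A_p\cap B_p|<q$. The sets $A=A_p\setminus B_p$ and $B=B_p\setminus A_p$ are disjoint and have the same size $m>k$. We record $n-2k$ ordered pairs of items, called \emph{links}, and give a link $(x,y)$ the weight $a_x+b_y$.
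\begin{itemize}
\item List $A$ in the $a$-order as $x_1,\dots,x_m$, and start with the pool $A^0=\{x_1,\dots,x_k\}$. In step $l=k+1,\dots,m$ the item $x_l$ enters the pool, and then the item $y_l$ of the pool which is first in the $b$-order leaves it (possibly $y_l=x_l$). Record the link $(x_l,y_l)$ for $x_l$. After step $l$ the pool holds the $k$ items of $\{x_1,\dots,x_l\}$ which come last in the $b$-order.
\item Process $B$ in the same way with the two orders interchanged, and call the initial pool $B^0$. Here a link has the leaving item first and the entering item second.
\item For each $e\notin A\cup B$ record the link $(e,e)$.
\end{itemize}
One link is thus recorded for each item $e\notin A^0\cup B^0$, and its weight is at most $a_e+b_e$.

\begin{thm}
\label{tfast}
Assume $|A_p\cap B_p|<q$, and let $T$ consist of the $q$ lightest links, with ties going to the link recorded earlier. Then
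\[
X_T=A^0\cup\{x:(x,y)\in T\},\qquad Y_T=B^0\cup\{y:(x,y)\in T\}
\]
is an optimal solution to~(\ref{epair}). Consequently, (\ref{epair}) can be solved in $O(n\log n)$ time.
\end{thm}
\begin{proof}
The first components of the links are distinct and avoid $A^0$. The second components are distinct and avoid $B^0$. So $|X_T|=|Y_T|=p$, and the pair costs $a(A^0)+b(B^0)$ plus the weight of $T$.

Let $(x_l,y_l)\in T$ be a link coming from $A$, and write $y_l=x_r$ with $r\leq l$. We claim that $y_l\in X_T$. This is clear if $r\leq k$ or $r=l$. Otherwise the earlier link $(x_r,y_r)$ has weight at most $a_{x_r}+b_{x_r}\leq a_{x_l}+b_{y_l}$, so it belongs to $T$, and the claim follows. The links coming from $B$ are symmetric. Hence each link of $T$ puts its own item into $X_T\cap Y_T$, namely its leaving item, or $e$ for a link $(e,e)$. The pair is therefore feasible.

Now take $X,Y,i,j$ from the proof of Lemma~\ref{lexch}. By~(ii), every item of $U_i$ comes after $p$ items in the $b$-order, so $U_i\subseteq A$. Hence $A_i\cap A=\{x_1,\dots,x_l\}$ for some $l\geq k$, and $U_i$ is the pool after step $l$ (the initial pool if $l=k$). All of $x_1,\dots,x_l$ lie in $X$, and those in $Y$ are exactly $y_{k+1},\dots,y_l$. So these items contribute $l-k$ items to $X\cap Y$, and their cost is $a(A^0)$ plus the weight of the $l-k$ links recorded for them. The symmetric statement holds for $B_j\cap B$. Every other item $e\in X\cup Y$ lies in $X\cap Y$ and costs $a_e+b_e$, which is at least the weight of its link. In total, $(X,Y)$ costs at least $a(A^0)+b(B^0)$ plus the weight of $q$ distinct links, so $(X_T,Y_T)$ is optimal.

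For the running time, sort the items and keep each pool in a heap.
\end{proof}

\section{Robust two-stage selection}
\label{sec2st}

We turn to \textsc{Two-Stage Selection} with scenario set $\mathcal{U}^D$. The costs are rational, so after scaling we may take them to be integers. The method is Wolsey's greedy algorithm for submodular cover~\cite{W82}, applied to a sum of truncated functions as in~\cite{KMGG08}. Supermodularity was used in a heuristic for a regret version of this problem in~\cite{GKZ20}. We give the whole argument.

Fix $L>0$. Given $S\in\mathcal{U}^D$ and $X\subseteq E$, assign the value $0$ to each $e\in X$ and the value $\min\{c^S_e,3L\}$ to each $e\notin X$. Let $h_S(X)$ be the sum of the $p$ smallest values. If $|X|\leq p$, then $h_S(X)$ is at most the cost of a cheapest completion of $X$ under $S$, with equality when $h_S(X)<3L$. Adding a new item $e$ to $X$ lowers $h_S$ by $\min\{c^S_e,3L,\alpha\}$, where $\alpha$ is the current $p$th smallest value. This gain cannot increase as $X$ grows, because $\alpha$ cannot. Write $X+e$ for $X\cup\{e\}$ and put
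\[
D_S(X)=\max\{h_S(X)-L,0\},\qquad D(X)=\sum_{S\in\mathcal{U}^D}D_S(X).
\]

\begin{lem}
\label{lstep}
If $L\geq opt_1$ and $D(X)>0$, then some $e\notin X$ satisfies
\begin{equation}
\label{estep}
C_e\leq L\quad\text{and}\quad D(X+e)\leq(1-C_e/L)\,D(X).
\end{equation}
\end{lem}
\begin{proof}
Let $X^*$ be optimal and $R=X^*\setminus X$. Then $C(R)\leq L$ and $h_S(X\cup R)\leq h_S(X^*)\leq L$ for all $S$. In particular $R\neq\emptyset$. For each $S$ we have
\[
\sum_{e\in R}\big(D_S(X)-D_S(X+e)\big)\geq D_S(X).
\]
Indeed, the terms are nonnegative, so this is clear if $D_S(X+e)=0$ for some $e\in R$. Otherwise the terms equal $h_S(X)-h_S(X+e)$. Since gains do not increase, their sum is at least $h_S(X)-h_S(X\cup R)\geq h_S(X)-L=D_S(X)$. Summing over $S$ gives
\[
\sum_{e\in R}\big(D(X)-D(X+e)\big)\geq D(X)\geq\sum_{e\in R}\frac{C_e}{L}\,D(X),
\]
so some $e\in R$ satisfies~(\ref{estep}).
\end{proof}

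\begin{thm}
\label{t2st}
\textsc{Two-Stage Selection} with $K$ scenarios has a deterministic polynomial time algorithm with approximation ratio $2\ln(3pK)+6=O(\log K+\log n)$.
\end{thm}
\begin{proof}
For a given $L$ start with $X=\emptyset$. While $D(X)>L$, add an item $e\notin X$ satisfying~(\ref{estep}), and report failure if there is none. At most $p$ items are added, because $D(X)=0$ when $|X|=p$. By Lemma~\ref{lstep}, failure implies $L<opt_1$.

Suppose that the run succeeds. Then $h_S(X)\leq 2L<3L$, so $X$ can be completed at cost at most $2L$ under every scenario. If $X\neq\emptyset$, let $X'$ be the set before the last addition. By~(\ref{estep}),
\[
L<D(X')\leq D(\emptyset)\exp(-C(X')/L)\leq 3pKL\exp(-C(X')/L).
\]
Hence $C(X)\leq C(X')+L\leq(\ln(3pK)+1)L$, and the total cost is at most $(\ln(3pK)+3)L$.

Try $L=\frac14,\frac12,1,2,\dots$ until the first success, which takes $O(\log(opt_1+2))$ runs. If this happens for $L=\frac14$, then all chosen items and all cheapest completions cost less than $1$, so the solution has cost $0$. Otherwise the run for $L/2$ failed, and $L<2\,opt_1$.
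\end{proof}

\section{Conclusions and open problems}

The polynomial solvability of \textsc{Recoverable Selection} with interval costs comes down to one fact. Unless the two stages can be optimized separately, the removed items may be taken to be the $k$ items of highest second-stage cost in a prefix of the first-stage order, and symmetrically for the added items. This gives the bound of~\cite{KZ17} by enumeration, and the bound $O(n\log n)$ with a little more work. For the two-stage model with $K$ polynomial in $n$, Theorem~\ref{t2st} provides the deterministic logarithmic approximation asked for in~\cite{KZ17}.

Our argument does not recover the linear running time of~\cite{LLW21} for all $p$ and $k$, and it would be interesting to have an equally short proof of that bound. Another question is whether Lemma~\ref{lexch} has a useful analogue for other classes of matroids, where an item can no longer be exchanged for an arbitrary one.

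\end{document}
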